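\documentclass{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{On Trading Download for Data-Read in Minimum Bandwidth Regenerating Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A minimum bandwidth regenerating (MBR) code stores data on $n$ nodes of size $\alpha$, so that any $k$ nodes determine the data and any node can be recovered exactly from any $d$ others with a total download of $\alpha$. Let $2\le k\le d$. Shah showed that when $d<n-1$, the amount read cannot also be $\alpha$. We ask how little an MBR code can read if, at the time of recovery, it may download more than the minimum.

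We show that every scalar linear MBR code can be modified so that any node is recoverable from any $d$ others by reading and passing a total of $\rho\alpha$, where $\rho=d^2/\big(d^2+d-kd+\binom{k}{2}\big)<2$ for every $n$. The modification applies an invertible linear map at each node across many copies of the code, so the code remains MBR. For codes obtained in this way, we determine the entire tradeoff between read and download in the limit $n\to\infty$ with $k$ and $d$ fixed. It is a straight line, and the smallest read is $\rho\alpha$. For arbitrary MBR codes, linear or not, we prove that in the same limit the read exceeds $\alpha$ by more than a quarter of $(\rho-1)\alpha$.
\end{abstract}

\section{Introduction}
Consider $B$ symbols of uniformly distributed data, stored on $n$ nodes that hold $\alpha$ symbols each, so that any $k$ nodes determine the data. When a node fails or is too busy to serve a request, its contents must be recovered exactly from \textit{any} $d$ of the other nodes, called the helpers. Each helper reads some of its symbols and passes a function of what it has read. The first step loads the disks and the second loads the network. We assume throughout that $2\le k\le d\le n-1$.\footnote{When $k=1$, every node can hold a copy of the data, and the helpers can read disjoint parts of it.}

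Define
\begin{equation}
b=kd-\binom{k}{2},\qquad \beta=\frac{B}{b}.
\end{equation}
The download per helper cannot be smaller than $\beta$~\cite{dimakis}. An \textit{MBR code} is a code with $\alpha=d\beta$ in which every node can be recovered from every set of $d$ helpers with a download of $\beta$ from each. The product-matrix construction~\cite{pm} gives such codes for all $n,k,d$.

We say that a code \textit{supports} the pair $(\beta_R,\beta_D)$, where $\beta_R\le\alpha$, if every node can be recovered from every set of $d$ helpers with each helper reading at most $\beta_R$ symbols and passing at most $\beta_D$. The positions read may depend on the failed node and on the set of helpers, but not on the data. The functions computed are arbitrary. There are MBR codes that support $(\beta,\beta)$ when $d=n-1$~\cite{rbt}, and Shah~\cite{shah} proved that there are none when $d<n-1$.

One code can have several recovery procedures, however, and can use different ones according to whether the disks or the network are congested. This suggests the following question: \textit{how little can an MBR code read, from arbitrary helpers, if it may download more than the minimum when it chooses to?} There are two obvious procedures. The usual product-matrix recovery reads the helpers in full, a total of $d\alpha$. Decoding the entire data reads at least $B\ge(k+1)\alpha/2$.

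We show that a total read of less than $2\alpha$ suffices for all $n,k,d$. Our results involve two constants,
\begin{equation}\label{eq:const}
\rho=\frac{d^2}{d^2+d-b},\qquad \lambda=\frac{d^2-b}{b-d}.
\end{equation}
Since $d<b\le d(d+1)/2$, we have $1<\rho\le 2d/(d+1)$. When $k=d$, $\rho=2d/(d+1)$ and $\lambda=1$. When $k/d$ is small, $\rho$ is close to $1$.

Call an MBR code $\cC$ \textit{scalar linear} if $\beta$ is one symbol of a finite field $\F_q$, and its encoding and minimum-download recovery are $\F_q$-linear. A \textit{modification} of $\cC$ is obtained by taking any number of copies of $\cC$, called stripes, and applying at each node an invertible $\F_q$-linear map to all the symbols of that node. A modification is again an MBR code, since a helper can undo its own map. Both codes of~\cite{shah} are modifications of the product-matrix code with a single stripe. We prove three results.
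\begin{itemize}
\item Every scalar linear MBR code has a modification that supports $(\rho\beta,\rho\beta)$. More generally, modifications achieve all rational points of the segment
\begin{equation}\label{eq:line}
\frac{\beta_R}{d}+\lambda(\beta_D-\beta)=\beta,\qquad \rho\beta\le\beta_R\le\alpha .
\end{equation}
\item As $n\to\infty$ with $k,d$ fixed, \eqref{eq:line} is the optimal tradeoff for modifications of scalar linear MBR codes, however many stripes they use. For Vandermonde product-matrix codes and finite $n$, the left side of~\eqref{eq:line} is always at least $\big(1-\frac{d-1}{n-1}\big)\beta$.
\item In the same limit, every MBR code, linear or not, has $\beta_R-\beta\ge(\rho-1)\beta/(1+\mathrm{e})$. Thus the excess read of our codes is within a factor of four of the best possible.
\end{itemize}
For example, let $(n,k,d)=(30,5,10)$. Then $B=4\alpha$, and Theorem~\ref{thm:general} below shows that recovery at minimum download requires a total read $d\beta_R>6.8\alpha$. Our codes read and download $10\alpha/7$ in total.

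Section~\ref{sec:lit} reviews earlier work. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:codes} constructs the codes and compares them with the bounds. Section~\ref{sec:concl} concludes.

\section{Related Literature}\label{sec:lit}
The closest work is that of Shah~\cite{shah}, who asked for tighter lower and upper bounds on the read of MBR codes. His two constructions attain the read $\beta$ for selected failed nodes, or for selected sets of helpers. Krishnan and Kumar~\cite{kk} combined the first of these properties with replication of symbols. Rashmi et al.~\cite{cake} used similar transformations to reduce the read of minimum storage regenerating (MSR) codes. These works keep the download at its minimum. We know of no earlier MBR codes whose total read, for all failed nodes and all helpers, is bounded by an absolute constant times $\alpha$.

For MDS codes, the relation between read and download is studied in~\cite{twb,io}. Transformations that give optimal read at minimum storage appear in~\cite{ltt,cyb}. Gao and Shum recently attained the cut-set bound with read equal to download, for $d=n-1$~\cite{gs1} and for general $d$ with helpers chosen by the code~\cite{gs2}. Their repair is functional, so the recovered node may differ from the lost one. Here recovery is exact and the helpers are arbitrary.

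Our construction uses the piggybacking idea of Rashmi, Shah and Ramchandran~\cite{piggy}, which is to add functions of one stripe to another. Indexing the stripes by words, with one coordinate serving a group of nodes, comes from high-rate MSR codes~\cite{cadambe,yb,svk}. The new step is to place the minimum-download repair symbols in the redundancy that $d$ nodes of an MBR code hold. The proof of Theorem~\ref{thm:mod} counts zeros of a determinant with multiplicity, as is done for subspace designs in~\cite{gk}. It also adapts the Frobenius argument of Hochster and Huneke~\cite{hh}.

\section{Lower Bounds on Read and Download in MBR}\label{sec:lower}
We first show that a small download forces each helper to read much of the information that it shares with the failed node. We then bound how much of this information a small read can contain, first for all codes and then for modifications. Only Lemma~\ref{lem:structure} and the opening paragraph of Section~\ref{sec:mod} are needed for the construction.

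\subsection{Information shared with the failed node}
Let $W_i$ be the contents of node $i$. Entropy is measured in symbols. The following properties are essentially those of~\cite{rbt}; see also~\cite{kk}.

\begin{lem}\label{lem:structure}
In an MBR code, any $t\le k$ nodes have joint entropy $\big(td-\binom t2\big)\beta$. Moreover, there are random variables $S_e=S_{ij}$, one for each unordered pair $e=\{i,j\}$ of nodes, with the following properties.
\begin{enumerate}
\item[(a)] $S_{ij}$ is a function of $W_i$ and a function of $W_j$, and $H(S_{ij})=I(W_i;W_j)=\beta$. In any minimum-download recovery of $i$, the data passed by helper $j$ and $S_{ij}$ determine each other.
\item[(b)] For each $i$, any $d$ of the variables $S_{ij}$ are independent and determine $W_i$.
\item[(c)] Let $K\subset L$ be sets of $k$ and $d+1$ nodes. The variables $S_e$ with $e\subset L$ and $e\cap K\neq\emptyset$ are independent.
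\end{enumerate}
\end{lem}
\begin{IEEEproof}
List any $k$ nodes. The $t$th can be recovered from helpers that include its $t-1$ predecessors, so its entropy given them is at most $(d-t+1)\beta$. These bounds add up to $B$, so all are equalities. This proves the first claim, and gives $I(W_i;W_j)=\beta$ because $k\ge2$.

In a minimum-download recovery of $i$, the $d$ messages have entropy at most $\beta$ each and determine $W_i$, whose entropy is $d\beta$. Hence they are independent, have entropy $\beta$ each, and are functions of $W_i$. Now take two such messages between $i$ and $j$, in either direction and for any sets of helpers. Together they form a function of $W_i$ that is also a function of $W_j$. Their joint entropy is therefore at most $I(W_i;W_j)=\beta$, so they determine each other. Taking any one of them as $S_{ij}$ gives (a) and (b).

There are $b$ variables in (c), each of entropy $\beta$. By (b) they determine the nodes in $K$, and hence the data, whose entropy is $b\beta$. So they are independent.
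\end{IEEEproof}

Fix a recovery procedure for a supported pair $(\beta_R,\beta_D)$. Let $X_j^{i,\cD}$ denote the symbols that $j$ reads when $i$ is recovered from the set $\cD$. Let $\pi$ be the average of $I(X_j^{i,\cD};S_{ij})$ over all triples $(i,\cD,j)$ with $j\in\cD$ and $i\notin\cD$.

\begin{lem}\label{lem:global}
In every MBR code, $\pi+\lambda(\beta_D-\beta)\ge\beta$.
\end{lem}
\begin{IEEEproof}
Fix $i$ and $\cD$. Let $Y_j$ be the data passed by $j$, and let $Y=(Y_j)_{j\in\cD}$. The main step is to show that
\begin{equation}\label{eq:interf}
\sum_{j\in\cD}H(Y_j|W_i)\le(1+\lambda)H(Y|W_i).
\end{equation}

Order the pairs $e\subset\cD$ in any way. For $J\subset\cD$, let $S^J_{<e}$ be the collection of the $S_{e'}$ for which $e'\subset\cD$ meets $J$ and precedes $e$. If $|J|\le k-1$, then $W_i$ and the variables $S_e$ with $e\subset\cD$ meeting $J$ are mutually independent. This follows from Lemma~\ref{lem:structure}(b) and (c) with $L=\cD\cup\{i\}$.

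For $j\in e$, define
\[
\omega_j(e)=I\big(S_e\,;\,Y_j,W_i,S^{\{j\}}_{<e}\big)=I\big(S_e\,;\,Y_j\,|\,W_i,S^{\{j\}}_{<e}\big).
\]
The node $W_j$ is determined by $W_i$ and the $S_e$ with $j\in e\subset\cD$. The chain rule therefore gives $\sum_{e\ni j}\omega_j(e)=H(Y_j|W_i)$. For any $J\subset \cD$ of size $k-1$, the chain rule and independence give
\begin{align*}
H(Y|W_i)&\ge\sum_{e\cap J\ne\emptyset}I\big(S_e\,;\,Y,W_i,S^J_{<e}\big)\\
&\ge\sum_{e\cap J\ne\emptyset}\ \frac{1}{|e\cap J|}\sum_{j\in e\cap J}\omega_j(e).
\end{align*}
The second step holds because $S^J_{<e}$ includes $S^{\{j\}}_{<e}$ when $j\in J$. Now choose $J$ uniformly at random. The expected coefficient of $\omega_j(e)$ is $\Pr(j\in J)-\frac12\Pr(e\subset J)$, which equals
\[
\frac{k-1}{d}-\frac{(k-1)(k-2)}{2d(d-1)}=\frac{b-d}{d(d-1)}=\frac1{1+\lambda}.
\]
This proves~\eqref{eq:interf}.

By Lemma~\ref{lem:structure}(a), $I(W_j;W_i|S_{ij})=0$. Hence $I(Y_j;W_i)=I(Y_j;S_{ij})\le I(X_j^{i,\cD};S_{ij})$. Since $Y$ determines $W_i$,
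\begin{align*}
\alpha+H(Y|W_i)&=H(Y)\le\sum_{j\in\cD}H(Y_j)\\
&\le\sum_{j\in\cD}I(X_j^{i,\cD};S_{ij})+(1+\lambda)H(Y|W_i).
\end{align*}
Cancel one $H(Y|W_i)$ and use $H(Y|W_i)=H(Y)-\alpha\le d(\beta_D-\beta)$. Dividing by $d$ and averaging over $(i,\cD)$ gives the result.
\end{IEEEproof}

\subsection{A bound for all MBR codes}
For integers $0\le u\le n-1$, let $\varphi(u)=\binom{n-1-u}{d}/\binom{n-1}{d}$, and interpolate linearly between integers. The function $\varphi$ is convex and non-increasing.

\begin{thm}\label{thm:general}
If an MBR code, linear or not, supports $(\beta_R,\beta_D)$, then
\[
\lambda(\beta_D-\beta)\ge\beta\,\varphi\big((n-1)\beta_R/\alpha\big).
\]
\end{thm}
\begin{IEEEproof}
Fix a node $j$. For each $i\ne j$, choose a set $\cD_i\ni j$ of helpers for $i$, and let $A_i$ be the set of positions that $j$ reads in that recovery. For a set $T$ of $d$ nodes other than $j$, let $X_T$ be the symbols of $j$ in the positions $\bigcup_{i\in T}A_i$. The variables $S_{ij}$, $i\in T$, are independent, so
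\[
\sum_{i\in T}I(X_j^{i,\cD_i};S_{ij})\le I\big(X_T;(S_{ij})_{i\in T}\big)\le\Big|\bigcup_{i\in T}A_i\Big|.
\]
Choose $T$ uniformly at random. A position that lies in $u$ of the sets $A_i$ lies in the union with probability $1-\varphi(u)$. The mean of $u$ over the $\alpha$ positions is at most $\bar u=(n-1)\beta_R/\alpha$. By Jensen's inequality, the expected size of the union is at most $\alpha(1-\varphi(\bar u))$. Averaging also over the $\cD_i$ and over $j$ gives $\pi\le\beta(1-\varphi(\bar u))$. Now apply Lemma~\ref{lem:global}.
\end{IEEEproof}

When $\beta_D=\beta$, the theorem forces $\beta_R\ge\frac{n-d}{n-1}\alpha$. This exceeds $\beta$ whenever $d<n-1$, which recovers the impossibility result of~\cite{shah}.

\subsection{A sharper bound for modifications}\label{sec:mod}
Let $\cC$ be a scalar linear MBR code. Node $j$ stores a vector $w_j=E_jx\in\F_q^d$, where $x\in\F_q^b$ is the data. By Lemma~\ref{lem:structure}, there are vectors $v_{ji}\in\F_q^d$ such that the \textit{repair symbols} $v_{ji}^Tw_j$ from any $d$ helpers $j$ determine $w_i$. For fixed $j$, any $d$ of the $v_{ji}$ are linearly independent. In the Vandermonde product-matrix code~\cite{pm}, $v_{ji}=(1,a_i,\ldots,a_i^{d-1})^T$ with distinct $a_i\in\F_q$.

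\begin{thm}\label{thm:mod}
If a modification of a scalar linear MBR code $\cC$ supports $(\beta_R,\beta_D)$, then
\begin{equation}\label{eq:mod}
\frac{\beta_R}{d}+\lambda(\beta_D-\beta)\ge(1-\eta)\beta
\end{equation}
with $\eta=2d\,(n-1)^{-1/(d+1)}$. If $\cC$ is a Vandermonde product-matrix code, then~\eqref{eq:mod} holds with $\eta=\frac{d-1}{n-1}$.
\end{thm}

The proof uses two published results.
\begin{itemize}
\item The Rado--Horn theorem~\cite{horn}: a finite family of vectors can be partitioned into $d$ linearly independent sets if $|U|\le d\rank U$ for every subfamily $U$.
\item B\'ezout's inequality~\cite[Prop.~2.3]{hs}: over an algebraically closed field, the common zero set of a family of polynomials of degree at most $t$ in $d$ variables, $t\ge1$, has at most $t^d$ irreducible components.
\end{itemize}

\begin{IEEEproof}
There are three parts. We first define a quantity $\varepsilon$ that measures how far the reads of a helper can exceed a yield of $1/d$ repair symbols per symbol read. We then bound $\varepsilon$ by the order of vanishing of a polynomial. Finally we deduce that $\varepsilon$ is small on average.

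\textit{Part 1.} The modification has $\beta$ stripes. Fix a node $j$, and let $y\in\F_q^\alpha$ be the vector that it stores. This vector is uniform, since $H(W_j)=\alpha$. The original contents $w_j(z)$ of each stripe $z$ are linear in $y$. Hence there is an $\alpha\times\beta$ matrix $G(v)$, whose entries are linear forms in a $d$-vector $v$, such that
\[
y^TG(v)=\big(v^Tw_j(z)\big)_z .
\]
We let $v$ range over $\overline{\F}_q^{\,d}$, where $\overline{\F}_q$ is the algebraic closure. The square matrix $[G(v^{(1)})\cdots G(v^{(d)})]$ is invertible when the $v^{(l)}$ are the standard basis, because the map at node $j$ is invertible. By linearity it is invertible for every basis.

Let $G_U$ be the submatrix formed by a set $U$ of rows, and define
\[
\varepsilon(v)=\max_U\big(|U|-d\rank G_U(v)\big)\in[0,\alpha].
\]
By Lemma~\ref{lem:structure}(a), we may take $S_{ij}=y^TG(v_{ji})$. If $U$ is the set of positions that $j$ leaves unread, then $|U|\ge d\beta-\beta_R$, and so
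\[
I(X_j^{i,\cD};S_{ij})=\beta-\rank G_U(v_{ji})\le\frac{\beta_R+\varepsilon(v_{ji})}{d}.
\]
By Lemma~\ref{lem:global}, it is now enough to prove that
\begin{equation}\label{eq:eps}
\frac1{n-1}\sum_{i\ne j}\varepsilon(v_{ji})\le\eta\alpha .
\end{equation}

\textit{Part 2.} For every basis and every $U$, invertibility gives $|U|\le\sum_{l}\rank G_U(v^{(l)})$. So the vectors $v$ with $d\rank G_U(v)<|U|$ contain no basis, and lie in a hyperplane through the origin. Choose one such hyperplane for each $U$, and let $\mathcal H$ be their union.

Take any $v^*\notin\mathcal H$. By the Rado--Horn theorem, the $d\beta$ rows of $G(v^*)$ split into independent sets $U_1,\ldots,U_d$. Each must have exactly $\beta$ rows. The polynomial
\[
f(v)=\prod_{l=1}^d\det G_{U_l}(v)
\]
has degree $\alpha$, and $f(v^*)\ne0$.

We claim that $f$ vanishes to order at least $\varepsilon(a)$ at every point $a$. Let $U$ attain the maximum in $\varepsilon(a)$. The corank of $G_{U_l}(a)$ is at least $|U_l\cap U|-\rank G_U(a)$, so the $d$ coranks add up to at least $\varepsilon(a)$. If a square polynomial matrix has corank $c$ at $a$, constant row operations make $c$ of its rows vanish at $a$. Its determinant then vanishes there to order at least $c$. The claim follows.

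\textit{Part 3.} In the Vandermonde case, choose $v^*$ on the curve $(1,\tau,\ldots,\tau^{d-1})$, which meets $\mathcal H$ in finitely many points. Then $f(1,\tau,\ldots,\tau^{d-1})$ is a nonzero polynomial of degree at most $(d-1)\alpha$. It vanishes to order at least $\varepsilon(v_{ji})$ at $\tau=a_i$. This gives~\eqref{eq:eps} with $\eta=\frac{d-1}{n-1}$.

In the general case, let $\delta=d\,(n-1)^{-1/(d+1)}$. We may assume $\delta\le1$, since otherwise~\eqref{eq:eps} is trivial. Let $t=\lfloor d/\delta\rfloor$, and let $P$ be the set of those $v_{ji}$ with $\varepsilon(v_{ji})\ge\delta\alpha$. Let $V\supseteq P$ be the common zero set of all polynomials of degree at most $t$ that vanish on $P$. We show that $V\subset\mathcal H$.

Take $v^*\notin\mathcal H$ and its polynomial $f$. Let $r$ be a power of the characteristic and let $s=\lceil dr/(\delta\alpha)\rceil$. Grouping monomials by their exponents modulo $r$, write
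\[
f(v)^s=\sum_{\mu\in\{0,\ldots,r-1\}^d}v^\mu\,g_\mu(v)^r .
\]
Here $\deg g_\mu\le s\alpha/r\le d/\delta+\alpha/r$, so $\deg g_\mu\le t$ once $r$ is large.

At each $a\in P$, the polynomial $f^s$ vanishes to order at least $dr$. It therefore lies in the ideal generated by the $r$th powers of the $d$ coordinates of $v-a$. Modulo this ideal, $g_\mu(v)^r$ equals the constant $g_\mu(a)^r$, and the monomials $v^\mu$ are linearly independent. Hence every $g_\mu$ vanishes on $P$. Since $f(v^*)\neq0$, some $g_\mu(v^*)$ is nonzero. Thus $v^*\notin V$, which shows that $V\subset\mathcal H$.

Each irreducible component of $V$ consequently lies in one hyperplane through the origin, and so contains at most $d-1$ of the $v_{ji}$. B\'ezout's inequality gives
\[
|P|\le(d-1)(d/\delta)^d\le\delta(n-1).
\]
The left side of~\eqref{eq:eps} is then at most $\delta\alpha+\alpha|P|/(n-1)\le2\delta\alpha$, as required.
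\end{IEEEproof}

\section{Codes with a Small Read from Any Helpers}\label{sec:codes}
We now construct modifications that meet~\eqref{eq:mod} with equality when $\eta$ is replaced by $0$.

\begin{thm}\label{thm:code}
For all $2\le k\le d\le n-1$, every scalar linear MBR code has a modification that supports $(\rho\beta,\rho\beta)$, with the helpers passing the symbols they read unchanged. The number of stripes can be taken to be $O\big(n\,d^{\,2\lceil2n/d\rceil}\big)$.
\end{thm}

The idea is as follows. In one stripe, $d$ helpers hold $d^2$ symbols that depend on only $b$ data symbols. This leaves room for
\[
m=d^2-b
\]
further unknowns. We fill this room with repair symbols of other stripes, which then need not be read at all. Each of those stripes needs $d$ repair symbols. Reading $d$ stripes should therefore recover
\[
Q=d+m
\]
stripes of the failed node, and $\rho=d^2/Q$. The difficulty is to arrange this for all sets of helpers and all failed nodes at once.

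The next two subsections prove Theorem~\ref{thm:code}. We keep the matrices $E_j$ and vectors $v_{ji}$ of Section~\ref{sec:mod}, but work over a sufficiently large extension $\F$ of $\F_q$. Ranks do not change under field extension. A stripe over $\F$ consists of $[\F:\F_q]$ stripes over $\F_q$, and an $\F$-linear map is $\F_q$-linear. The result is therefore a modification of the original code.

\subsection{Accommodating every set of helpers}
\begin{lem}\label{lem:carrier}
If $|\F|>\binom{n-1}{d-1}$, there are $d^2\times m$ matrices $P_1,\ldots,P_n$ over $\F$ with the following property. For every set $\cD$ of $d$ nodes, the linear map that takes $x_1,\ldots,x_d\in\F^b$ and $u_j\in\F^m$ $(j\in\cD)$ to
\begin{equation}\label{eq:carrier}
\big((E_jx_1,\ldots,E_jx_d)+P_ju_j\big)_{j\in\cD}
\end{equation}
is invertible.
\end{lem}
\begin{IEEEproof}
The map is square, since $db+dm=d^3$. First consider a single set $\cD=\{j_1,\ldots,j_d\}$. For the vector $x_t$, list these nodes cyclically starting from $j_t$, and greedily select linearly independent stored symbols in that order. By the first claim of Lemma~\ref{lem:structure}, the $l$th node in the list contributes $d-l+1$ symbols if $l\le k$, and later nodes contribute none. The selected symbols determine $x_t$.

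As $t$ varies, each node occupies each place in the list once. So exactly $b$ of its $d^2$ symbols are selected. Let $P_j$ place the $m$ entries of $u_j$ on the $m$ unselected symbols of node $j$. The selected symbols then give $x_1,\ldots,x_d$, and subtraction gives the $u_j$.

Thus, for each $\cD$, the determinant of~\eqref{eq:carrier} is a nonzero polynomial in the entries of the $P_j$, $j\in\cD$. It has degree at most one in each entry. The product over all $\cD$ has degree at most $\binom{n-1}{d-1}$ in each entry, so it is nonzero at some point over $\F$.
\end{IEEEproof}

\subsection{Accommodating every failed node}
Let $g=\lfloor Q/d\rfloor$ and $h=\lceil n/g\rceil$. Take $Q^h$ stripes over $\F$, indexed by the words $z\in\{1,\ldots,Q\}^h$. In symbols of $\F$, we have $\beta=Q^h$ and $\alpha=dQ^h$.

Assign to each node $i$ a coordinate $c(i)\in\{1,\ldots,h\}$ and a set $L_i$ of $d$ letters, so that nodes with the same coordinate have disjoint sets. This is possible because each coordinate can serve $g$ nodes. Call stripe $z$ a \textit{carrier for $i$} if $z_{c(i)}\in L_i$. An \textit{$i$-line} is a set of $Q$ stripes that agree outside coordinate $c(i)$. The $i$-lines partition the stripes. Each contains $d$ carriers for $i$ and $m$ other stripes, which we order by their letter in coordinate $c(i)$.

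Fix matrices $P_j$ as in Lemma~\ref{lem:carrier}, and let $\gamma\in\F$ be a nonzero scalar to be chosen. Node $j$ starts with its original symbols $w_j(z)$. For every $i\ne j$ and every $i$-line, it does the following.
\begin{itemize}
\item It forms the vector $u\in\F^m$ of repair symbols $v_{ji}^Tw_j(z)$, where $z$ runs over the stripes of the line that are not carriers for $i$.
\item It adds $\gamma P_ju$ to its $d^2$ symbols in the $d$ carriers for $i$ on the line.
\end{itemize}
All the added terms are computed from the original symbols. Node $j$ thus applies a map $I+\gamma N_j$ to its own contents, where $N_j$ does not depend on $\gamma$. The determinant of this map is a polynomial in $\gamma$ with constant term $1$. The map is therefore invertible for all but at most $\alpha$ values of $\gamma$.

To recover node $i$ from a set $\cD$, each helper reads and passes its symbols in the carriers for $i$. These form a fraction $d/Q$ of its contents, so
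\[
\beta_R=\beta_D=d\alpha/Q=\rho\beta .
\]

We check that this suffices. Let $x$ collect the data of all carriers for $i$. Let $u$ collect the repair symbols $v_{ji}^Tw_j(z)$, $j\in\cD$, of all other stripes. Besides the terms added for $i$, a carrier $z$ for $i$ may contain terms added for a node $i'\ne i$. In that case $c(i')\ne c(i)$, since nodes with the same coordinate have no common carrier. The coordinate $c(i)$ is then constant on the $i'$-line through $z$, so this whole line consists of carriers for $i$. The terms added for $i'$ are therefore functions of $x$ alone.

The received vector consequently has the form
\[
\Phi(x,\gamma u)+\gamma\,\Theta(x),
\]
where $\Phi$ and $\Theta$ are linear maps that do not depend on $\gamma$. The map $\Phi$ is a direct sum of copies of~\eqref{eq:carrier}, one for each $i$-line, and so is invertible. The determinant of the square map
\[
(x,u')\mapsto\Phi(x,u')+\gamma\,\Theta(x)
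\]
is a polynomial in $\gamma$ of degree at most $\rho\alpha<2\alpha$, and it is nonzero at $\gamma=0$. If $\gamma$ is not a root, the received vector determines $x$ and $u=u'/\gamma$. From $x$ we obtain $w_i(z)$ for the carriers, and from $u$ we obtain $w_i(z)$ for all other stripes. Applying $I+\gamma N_i$ gives the contents of node $i$.

Over all nodes and all sets of helpers, at most $1+n\alpha+2n\alpha\binom{n-1}{d}$ values of $\gamma$ are excluded. A field with more than $4ndQ^h\binom{n-1}{d}$ elements is thus large enough, both here and in Lemma~\ref{lem:carrier}. Since $d(d+1)/2\le Q\le d^2$, we have $g\ge d/2$ and $Q^h\le d^{\,2\lceil2n/d\rceil}$. An extension of degree $O(n)$ therefore suffices. This completes the proof of Theorem~\ref{thm:code}.

\subsection{Comparison with the lower bounds}
Concatenate several copies of the code just constructed. Recover some of them as above, and recover the rest at minimum download by reading the helpers in full. This achieves every rational convex combination of $(\rho\beta,\rho\beta)$ and $(\alpha,\beta)$, and the split can be chosen at the time of recovery. From~\eqref{eq:const},
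\begin{equation}\label{eq:identity}
\frac{\rho}{d}+\lambda(\rho-1)=\frac dQ+\frac mQ=1 .
\end{equation}
The two pairs are therefore the endpoints of the segment~\eqref{eq:line}.

\begin{cor}\label{cor:region}
Fix $k$ and $d$, and for each $n$ let $\cC_n$ be any scalar linear MBR code on $n$ nodes. Let $1\le r_D\le r_R\le d$. Then $(r_R,r_D)$ is a limit, as $n\to\infty$, of normalized pairs $(\beta_R/\beta,\beta_D/\beta)$ supported by modifications of $\cC_n$ if and only if
\[
r_R/d+\lambda(r_D-1)\ge1 .
\]
\end{cor}
\begin{IEEEproof}
Necessity follows from Theorem~\ref{thm:mod}, since $\eta\to0$. Conversely, the inequality, together with $r_D\le r_R$ and~\eqref{eq:identity}, gives $r_R\ge\rho$. So the segment~\eqref{eq:line} contains a point with read $r_R\beta$ and download at most $r_D\beta$.
\end{IEEEproof}

A code that supports $(\beta_R,\beta_D)$ also supports $(\beta_R,\beta_R)$, since the helpers can pass everything they read. Putting $\beta_D=\beta_R$ in~\eqref{eq:mod} and using~\eqref{eq:identity}, we find that every modification of a Vandermonde product-matrix code satisfies
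\[
\beta_R-\beta\ge\Big(1-\frac{d}{n-1}\Big)(\rho-1)\beta
\]
for every $n$. For arbitrary codes we have the following.

\begin{cor}\label{cor:all}
Fix $k$ and $d$. Let $\rho_n$ be the infimum of $\beta_R/\beta$ over all pairs supported by MBR codes on $n$ nodes, linear or not. Then $\rho_n$ converges to a limit $\rho_\infty$, and
\[
\frac{\rho-1}{1+\mathrm e}\le\rho_\infty-1\le\rho-1 .
\]
\end{cor}
\begin{IEEEproof}
Deleting a node shows that $\rho_n$ is non-decreasing. Clearly $\rho_n\ge1$, and Theorem~\ref{thm:code} applied to a product-matrix code gives $\rho_n\le\rho$. Put $\theta=(\rho_\infty-1)/(\rho-1)\in[0,1]$.

As $n\to\infty$, $\varphi((n-1)p)\to(1-p)^d$ uniformly in $p\in[0,1]$. Theorem~\ref{thm:general} with $\beta_D=\beta_R$ thus gives $\lambda(\rho_\infty-1)\ge(1-\rho_\infty/d)^d$. By~\eqref{eq:identity}, $\lambda(\rho-1)\le1-\rho_\infty/d$. Dividing, and using $\rho-1\le\frac{d-1}{d+1}$, we get
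\begin{align*}
\theta&\ge\Big(1-\frac{\rho_\infty}{d}\Big)^{d-1}\\
&\ge\Big(1-\frac1d\Big)^{d-1}\Big(1-\frac{\theta}{d+1}\Big)^{d-1}\ge\frac{1-\theta}{\mathrm e}.
\end{align*}
Hence $\theta\ge1/(1+\mathrm e)$.
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}
When $n$ is much larger than $d$, recovery at minimum download forces an MBR code to read almost all of its $d$ helpers. We have shown that a suitable MBR code also has a second procedure, available for every failed node and every set of helpers, that reads and downloads only $\rho\alpha<2\alpha$. For modifications of scalar linear MBR codes, mixing the two procedures gives the optimal tradeoff as $n\to\infty$. Among all MBR codes, the excess read of the second procedure is optimal in that limit to within a factor of $1+\mathrm e$.

Three questions remain. We have not determined the exact tradeoff over all MBR codes, and codes outside the class of Theorem~\ref{thm:mod} may do better than~\eqref{eq:line}. The bounds also leave a gap for finite $n$, particularly when $n$ is close to $d$. Finally, our coefficients come from an existence argument, and our bound on the number of stripes is polynomial in $n$ only when $n/d$ is bounded. Explicit codes with few stripes would be needed in practice.

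\end{document}
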